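\documentclass{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pee}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ob}{\bar{\mathcal{O}}}

\begin{document}

\title{\LARGE\bf The Minimal State Dimension of Discrete-Time Linear Parameter-Varying Input-Output Models under Limited Scheduling Preview}
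\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The direct state-space (SS) realization of a linear parameter-varying (LPV) input-output (IO) model uses only the current scheduling value. Smaller realizations typically use shifted values, and use them nonlinearly. This paper quantifies how many states each of these two forms of dependency can save. A formula is derived for the least state dimension over all realizations that use a prescribed window of past and future scheduling values. For models whose direct realization is structurally reachable, three further results are obtained. 1) Past values never save a state, and the direct realization is minimal among all causal realizations exactly when the columns of its highest-lag coefficients are linearly independent functions. 2) For a single output, or for equal input and output lags, the minimum has a closed form for every preview and is attained by a realization whose predictor form is affine in the IO coefficients. 3) If the IO coefficients are affine, or polynomial of degree $\delta$, on a scheduling set with nonempty interior, then requiring the same of the predictor form multiplies the minimum by at most $2$, respectively $\delta+2$. Examples show that the factor $2$ is best possible.

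\section{Introduction}
Identification of linear parameter-varying (LPV) systems often delivers an input-output (IO) model, i.e., a difference equation whose coefficients are functions of the current value $p_k$ of a scheduling signal \cite{Toth2010}. Most tools for analysis and synthesis require a state-space (SS) realization. Their cost depends both on the number of states and on the way in which $p$ enters the SS matrices.

These two costs compete. Minimal realizations generally have dynamic dependency, i.e., they involve shifts of $p$, and their matrices are nonlinear and possibly singular functions of the IO coefficients \cite{Toth2010,Toth2011}. Special model structures avoid these effects \cite{Toth2012}, and an example in \cite{Cox2016} removes them by adding a state. Kon et al.\ \cite{Kon2025} avoid them for every IO model by storing the delayed inputs and outputs. They give conditions under which this direct realization is reachable. They also prove that, whenever both inputs and outputs are stored, it is unobservable along every scheduling signal, and hence nonminimal.

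Minimality is well understood at two extremes. If the entire scheduling signal is known, the theory of time-varying systems applies \cite{Gohberg1992}. If only $p_k$ may be used, the realization theory of switched and affine LPV systems applies \cite{Petreczky2013,Petreczky2017}. In this static setting, \cite[Theorem 1]{Petreczky2020} gives sufficient conditions for minimality of the direct realization of a single-input single-output (SISO) switched model.

These results do not say which shifts of $p$ remove states, how many states each shift removes, or whether nonlinear dependency is needed for this. The distinction matters because past values of a measured scheduling signal can be stored, whereas future values are usually unavailable. This paper therefore asks how many states an LPV-IO model needs when only $w$ future scheduling values may be used, and how this number changes when the SS matrices must be well behaved.

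The answer consists of the following contributions. Except for the formula in C1, they concern models whose direct realization is structurally reachable.
\begin{itemize}[topsep=2pt,noitemsep]
\item[C1] A formula is derived for the minimal dimension for every scheduling window. It implies that past values are of no use, and it gives a necessary and sufficient condition for the direct realization to be minimal among causal realizations. It is evaluated in closed form for a single output, for equal lags, and for short previews (Section \ref{sec:dynamic}).
\item[C2] A realization is constructed whose predictor form is affine in the IO coefficients. It is minimal in the three cases just listed. For affine models on a scheduling set with nonempty interior, it is within a factor $2$ of minimal. For models of degree $\delta$ on such a set, a polynomial variant is within a factor $\delta+2$ (Section \ref{sec:nonlinear}).
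\item[C3] If the lagged coefficients are linear in $p_k$ and the origin is an interior point of the scheduling set, no realization with the same preview, finite memory and H\"older exponent above $1/2$ is smaller than the constructed one (Section \ref{sec:nonlinear}).
\end{itemize}
Section \ref{sec:examples} shows that the factor $2$ and the exponent $1/2$ are sharp.

Several ideas from other fields are used. Moving delays across multipliers is the retiming of \cite{Leiserson1991}. For a single matrix of linear forms, the factor $2$ is the known gap between commutative and noncommutative rank \cite{Flanders1962,Fortin2004}, shown to be sharp in \cite{Derksen2016}. Removing divisions by truncating a Taylor series goes back to \cite{Strassen1973}, and rational rank factorizations are expanded in a related way in \cite{Cohen2023}. However, a factorization of a matrix is not yet a realization, since it must also be compatible with the time shift. Lemmas \ref{lem:construction} and \ref{lem:invariant} provide this compatibility.

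\subsubsection*{Notation}
A scheduling signal is denoted by $p$ and a single scheduling value by $q$. For a matrix $M$ and a subspace $\Vc$, $M\Vc$ is the image of $\Vc$, $M^\dag$ is the pseudoinverse and $\|M\|_F$ is the Frobenius norm. Codimensions are taken in $\R^{n_x}$. Matrices with no rows or columns are allowed.

\section{Problem Formulation}
\label{sec:problem}
Consider the LPV-IO model
\begin{equation}\label{eq:IO}
y_k=-\sum_{i=1}^{n_a}A_i(p_k)y_{k-i}+\sum_{i=0}^{n_b-1}B_i(p_k)u_{k-i},
\end{equation}
with $u_k\in\R^{n_u}$, $y_k\in\R^{n_y}$, $n_a\ge0$ and $n_b\ge1$. Every signal $p:\mathbb Z\to\Pee\subseteq\R^{n_p}$ is admissible. The set $\Pee\neq\emptyset$ and the coefficient functions are arbitrary unless stated otherwise. All systems start from rest, i.e., inputs, states and outputs vanish before some finite time. Define $\ell=\min(n_a,n_b-1)$ and $n=\max(n_a,n_b-1)$, and assume $n\ge1$.

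The direct realization \cite{Kon2025} has the state $x_k=(y_{k-1},\ldots,y_{k-n_a},u_{k-1},\ldots,u_{k-n_b+1})$ of dimension $n_x=n_yn_a+n_u(n_b-1)$. With $v_k=(y_k,u_k)$, it reads
\begin{equation}\label{eq:direct}
x_{k+1}=Fx_k+Ev_k,\qquad y_k=\Hc(p_k)x_k+B_0(p_k)u_k,
\end{equation}
where $\Hc=\begin{bmatrix}-A_1&\cdots&-A_{n_a}&B_1&\cdots&B_{n_b-1}\end{bmatrix}$. The matrix $F$ moves every stored sample to the next lag, discards the oldest ones and puts zeros at lag one, so that $F^n=0$. The matrix $E=\begin{bmatrix}E_y&E_u\end{bmatrix}$ writes $y_k$ and $u_k$ into the positions of lag one, with $E_y=0$ if $n_a=0$ and $E_u=0$ if $n_b=1$. The highest-lag coefficients are collected in
\begin{equation}
\Lambda(q)=\begin{bmatrix}-A_{n_a}(q)&B_{n_b-1}(q)\end{bmatrix},
\end{equation}
where the first block is absent if $n_a=0$ and the second is absent if $n_b=1$. Thus, $\Lambda(q)$ is the restriction of $\Hc(q)$ to $\ker F$.

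Realization \eqref{eq:direct} is \emph{structurally reachable} if there exist $N\ge1$ and $p_{-N},\ldots,p_{-1}$ for which every $x_0$ can be reached from $x_{-N}=0$. This always holds if $n_a=0$. For $\ell\ge1$, it holds by \cite[Theorem 3]{Kon2025} if some $q\in\Pee$ satisfies
\begin{equation}\label{eq:frozen}
\rank\Lambda(q)=n_y,\qquad
\rank\begin{bmatrix}I+\sum_{i=1}^{n_a}\sigma^{-i}A_i(q)&\sum_{i=0}^{n_b-1}\sigma^{-i}B_i(q)\end{bmatrix}=n_y\quad\forall\sigma\in\mathbb C\setminus\{0\}.
\end{equation}

Dynamic dependency is measured as follows.

\begin{definition}\label{def:window}
Let $h\in\{0,1,\ldots,\infty\}$ and $w\in\{0,1,\ldots\}$. A realization with memory $h$ and preview $w$ is a system
\begin{equation}\label{eq:SS}
z_{k+1}=\mathsf A_kz_k+\mathsf B_ku_k,\qquad y_k=\mathsf C_kz_k+\mathsf D_ku_k,
\end{equation}
whose matrices are fixed functions of $(p_{k-h},\ldots,p_{k+w})$ and whose output equals that of \eqref{eq:IO} for all $p$ and $u$. It is causal if $w=0$. The least dimension of $z_k$ over all such realizations is denoted by $d(h,w)$.
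\end{definition}

Definition \ref{def:window} imposes no regularity on the matrix functions. The next definition describes realizations that depend on the IO coefficients in the same way as \eqref{eq:direct}.

\begin{definition}\label{def:predictor}
A realization is in predictor form if it is written as
\begin{equation}\label{eq:predictor}
z_{k+1}=\hat A_kz_k+\hat B_kv_k,\qquad y_k=\hat C_kz_k+B_0(p_k)u_k.
\end{equation}
It is predictor-affine with preview $w$ if $\hat A_k,\hat B_k,\hat C_k$ are affine in the entries of $\Hc(p_k),\ldots,\Hc(p_{k+w})$.
\end{definition}

Substituting the output equation into $v_k$ turns \eqref{eq:predictor} into \eqref{eq:SS}. For a predictor-affine realization, this can create products of two IO coefficients, but no divisions. Remark \ref{rem:affine} removes the products with at most $n_y$ extra states.

The problem is to determine $d(h,w)$, and to compare it with the dimensions attainable by predictor-affine, polynomial or otherwise regular realizations.

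\section{Dynamic Dependency}
\label{sec:dynamic}
This section determines $d(h,w)$ and forms contribution C1.

Two subspaces are attached to a scheduling window. For a past $\rho=(p_{-h},\ldots,p_{-1})$, let $\Xc(\rho)$ be the span of all states $x_0$ of \eqref{eq:direct} generated by any input and any scheduling signal that agrees with $\rho$. For a future $\pi=(p_0,\ldots,p_{w-1})$, define
\begin{equation}\label{eq:subspaces}
\Ob_w(\pi)=\begin{bmatrix}\Hc(p_0)\\ \Hc(p_1)F\\ \vdots\\ \Hc(p_{w-1})F^{w-1}\end{bmatrix},\qquad
\begin{aligned}
\Nc_w&=\{x\mid \Hc(q)F^jx=0\ \ \forall q\in\Pee,\ \forall j\ge w\},\\
\Kc(\pi)&=\Nc_w\cap\ker\Ob_w(\pi),
\end{aligned}
\end{equation}
and $\nu_w=\codim\Nc_w$. The subspaces $\Nc_w$ are $F$-invariant and increase with $w$, and $x\in\Nc_w$ if and only if $F^wx\in\Nc_0$. The matrix $\Ob_w$ is the reduced observability matrix of \cite[Lemma 10]{Kon2025}. The elimination behind that lemma also relates \eqref{eq:direct} to any other realization.

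\begin{lemma}\label{lem:factor}
For a realization \eqref{eq:SS}, let $\Psi_j=\mathsf C_j\mathsf A_{j-1}\cdots\mathsf A_0$ and $L_j=\Psi_j-\sum_{i=0}^{j-1}\Hc(p_j)F^{j-1-i}E_y\Psi_i$. Then the states $x_0$ and $z_0$ generated by the same $p$ and $u$ satisfy
\begin{equation}\label{eq:factor}
\Hc(p_j)F^jx_0=L_jz_0\qquad\forall j\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Setting $u_k=0$ for $k\ge0$ changes neither $x_0$ nor $z_0$. Then \eqref{eq:direct} gives $y_j=\Hc(p_j)\big(F^jx_0+\sum_{i<j}F^{j-1-i}E_yy_i\big)$, while \eqref{eq:SS} gives $y_i=\Psi_iz_0$ for all $i\ge0$. Substitution yields \eqref{eq:factor}.
\end{proof}

\begin{theorem}\label{th:dimension}
For every model \eqref{eq:IO}, memory $h$ and preview $w$,
\begin{equation}\label{eq:dimension}
d(h,w)=\max_{\rho,\pi}\ \big(\dim\Xc(\rho)-\dim(\Xc(\rho)\cap\Kc(\pi))\big).
\end{equation}
\end{theorem}
\begin{proof}
The proof adapts the Hankel argument of realization theory by holding fixed those scheduling values that influence both the past and the future of the realization.

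For the lower bound, take a realization of dimension $d$ and fix $\rho,\pi$. Let $\mathcal Z$ be the span of all pairs $(x_0,z_0)$ generated by any input and any $p$ that agrees with $\rho$ and $\pi$. These pairs do not depend on $p_j$ for $j\ge w$, and the matrices in \eqref{eq:factor} do not depend on $p_j$ for $j<-h$. Hence \eqref{eq:factor} holds on all of $\mathcal Z$ for every choice of $p_w,p_{w+1},\ldots$. In particular, $(x,0)\in\mathcal Z$ implies $x\in\Kc(\pi)$. Therefore, $z\mapsto x+\Kc(\pi)$ for $(x,z)\in\mathcal Z$ is a well-defined linear map from a subspace of $\R^d$ onto $(\Xc(\rho)+\Kc(\pi))/\Kc(\pi)$. This proves the lower bound.

For the upper bound, let $d$ be the right-hand side of \eqref{eq:dimension}. For each $(\rho,\pi)$, choose a complement of $\Xc(\rho)\cap\Kc(\pi)$ in $\Xc(\rho)$ and a projection $P$ onto this complement with $\Kc(\pi)\subseteq\ker P$. Since $\rank P\le d$, it factors as $P=ST$ with $T\in\R^{d\times n_x}$ and $\ker T=\ker P$. Let $S_k,T_k,\Xc_k,\Kc_k$ denote these objects for the window $(p_{k-h},\ldots,p_{k+w-1})$. Any $x\in\Kc_k$ satisfies $Fx\in\Nc_w$ and $\Hc(p_{k+j})F^jx=0$ for all $j\ge0$, so that
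\begin{equation}\label{eq:Kshift}
\Hc(p_k)\Kc_k=\{0\},\qquad F\Kc_k\subseteq\Kc_{k+1}\subseteq\ker T_{k+1}.
\end{equation}
Along a trajectory of \eqref{eq:direct}, put $z_k=T_kx_k$. As $x_k\in\Xc_k$, it holds that $x_k-S_kz_k\in\Kc_k$, and \eqref{eq:Kshift} gives
\begin{equation}
z_{k+1}=T_{k+1}FS_kz_k+T_{k+1}Ev_k,\qquad y_k=\Hc(p_k)S_kz_k+B_0(p_k)u_k.
\end{equation}
These equations determine $y$ recursively from $u$, and their matrices involve only $p_{k-h},\ldots,p_{k+w}$.
\end{proof}

For $h=w=0$, Theorem \ref{th:dimension} is the familiar reduction to a span-reachable and observable realization \cite{Petreczky2013,Petreczky2017}. For $h=\infty$ and $w\ge n$, it gives the largest time-varying Hankel rank \cite{Gohberg1992}. In between, memory acts only through $\Xc$ and preview only through $\Kc$. This has two consequences.

\begin{corollary}\label{cor:memory}
If \eqref{eq:direct} is structurally reachable, then for every $h$, including $h=\infty$,
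\begin{equation}\label{eq:dstar}
d(h,w)=d^\star(w):=\max_\pi\codim\Kc(\pi)=\nu_w+\max_\pi\dim\big(\Ob_w(\pi)\Nc_w\big).
\end{equation}
\end{corollary}
\begin{proof}
The expression in \eqref{eq:dimension} is at most $\codim\Kc(\pi)$, with equality if $\Xc(\rho)=\R^{n_x}$. Such a $\rho$ is obtained from any scheduling signal along which every $x_0$ is reachable.
\end{proof}

\begin{corollary}\label{cor:causal}
Realization \eqref{eq:direct} has the least dimension among all causal realizations if and only if it is structurally reachable and no constant vector $c\neq0$ satisfies $\Lambda(q)c=0$ for all $q\in\Pee$.
\end{corollary}
\begin{proof}
By Theorem \ref{th:dimension}, $d(\infty,0)=n_x$ if and only if $\Nc_0=\{0\}$ and $\Xc(\rho)=\R^{n_x}$ for some infinite past $\rho$. For an infinite past, $\Xc(\rho)$ is the union of the increasing subspaces reachable in $1,2,\ldots$ steps, so the second condition is structural reachability. As $F$ is nilpotent, the invariant subspace $\Nc_0$ is nonzero if and only if it contains a nonzero $x\in\ker F$. Such an $x$ lies in $\Nc_0$ if and only if $\Hc(q)x=0$ for all $q$, and $\Hc(q)$ acts on $\ker F$ as $\Lambda(q)$.
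\end{proof}

For a structurally reachable SISO model with $\ell\ge1$, Corollary \ref{cor:causal} asks only that the functions $A_{n_a}$ and $B_{n_b-1}$ are linearly independent. This is consistent with the unobservability proved in \cite[Theorem 11]{Kon2025}. Every scheduling signal has unobservable directions, but they depend on scheduling values that have not yet been measured when the state is formed. No causal realization can then discard them, however much of the past it uses.

Next, the saving due to preview is evaluated. Let $\mu\le n$ be the least $w$ with $\Nc_w=\R^{n_x}$. Since $\Hc(q)F^j=0$ for $j\ge\mu$, it holds that $d^\star(w)=d^\star(\mu)$ for $w\ge\mu$.

\begin{theorem}\label{th:closed}
Let \eqref{eq:direct} be structurally reachable and let $w\le\mu$. If $n_y=1$ or $w\le\ell$, then
\begin{equation}\label{eq:closed}
d^\star(w)=\nu_w+wn_y.
\end{equation}
\end{theorem}
\begin{proof}
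The case $w=0$ is \eqref{eq:dstar}, so let $w\ge1$. It suffices to find $\bar q\in\Pee$ with
\begin{equation}\label{eq:onto}
\Hc(\bar q)F^j\Nc_{j+1}=\R^{n_y},\qquad j=0,\ldots,w-1.
\end{equation}
Indeed, $\Nc_{j+1}\subseteq\Nc_w$ is annihilated by the block rows $\Hc(\bar q)F^i$ with $i>j$. By this triangular structure, \eqref{eq:onto} gives $\Ob_w(\bar q,\ldots,\bar q)\Nc_w=\R^{wn_y}$, and \eqref{eq:closed} follows from \eqref{eq:dstar}.

If $n_y=1$, the definition of $\mu$ provides $\bar q$ and $x$ with $\Hc(\bar q)F^{\mu-1}x\ne0$. Then $F^{\mu-1-j}x\in\Nc_{j+1}$ has a nonzero image in \eqref{eq:onto}.

If $w\le\ell$, let $\bar q$ be the last value of a scheduling sequence that reaches every state. For every $\eta\in\R^{n_y}$ there then exist $x,u$ with
\begin{equation}
E_y\eta=Fx+E_y\big(\Hc(\bar q)x+B_0(\bar q)u\big)+E_uu.
\end{equation}
The images of $F$, $E_y$ and $E_u$ occupy disjoint coordinates, and $E_y,E_u$ are injective because $\ell\ge1$. Hence $Fx=0$, $u=0$ and $\Hc(\bar q)x=\eta$. For $j<\ell$, it holds that $\ker F\subseteq\im F^j$, so $x=F^jx'$ for some $x'$. Since $F^{j+1}x'=0$, this $x'$ lies in $\Nc_{j+1}$, which proves \eqref{eq:onto}.
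\end{proof}

Theorem \ref{th:closed} determines $d^\star$ for every preview if $n_y=1$ or $n_a=n_b-1$. Under the conditions of Corollary \ref{cor:causal}, $\Nc_w=\ker F^w$ and $\nu_w=\rank F^w$, which gives
\begin{equation}\label{eq:rate}
d^\star(w)=n_x-wn_u,\qquad 0\le w\le\ell.
\end{equation}
Each of the first $\ell$ samples of preview thus saves exactly $n_u$ states. For a SISO model under the same conditions, $d^\star(w)=\max(n_x-w,n)$ for all $w\ge0$.

\section{Nonlinear Dependency}
\label{sec:nonlinear}
The realization in the proof of Theorem \ref{th:dimension} need not even be continuous in $p$. This section constructs regular realizations and bounds their dimension, which forms contributions C2 and C3.

The construction splits $x_k$ along a constant subspace $\Uc$. The component orthogonal to $\Uc$ is stored as in \eqref{eq:direct}. The component in $\Uc$ is replaced by its contributions to the next $w$ outputs, which can be computed from the preview.

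\begin{lemma}\label{lem:construction}
Let $\Uc\subseteq\Nc_w$ be $F$-invariant and let $\Pi$ be the orthogonal projection onto $\Uc$. Suppose that $O_j(q)\in\R^{n_y\times d_j}$, $Q_j(q)\in\R^{d_j\times n_x}$ and constant matrices $J_j$ satisfy, for all $q\in\Pee$,
\begin{equation}\label{eq:nested}
\Hc(q)F^j\Pi=O_j(q)Q_j(q),\qquad O_{j+1}(q)=O_j(q)J_j,\qquad j=0,\ldots,w-1,
\end{equation}
with $d_w=0$. Then, with $\xi_k\in\Uc^\perp$, $s^j_k\in\R^{d_j}$ and $\epsilon_k=F\xi_k+Ev_k$, the system
\begin{subequations}\label{eq:construction}
\begin{align}
\xi_{k+1}&=(I-\Pi)\epsilon_k,\label{eq:xi}\\
s^j_{k+1}&=J_js^{j+1}_k+Q_j(p_{k+j+1})\epsilon_k,\qquad j=0,\ldots,w-1,\label{eq:s}\\
y_k&=\Hc(p_k)\xi_k+O_0(p_k)s^0_k+B_0(p_k)u_k\label{eq:out}
\end{align}
\end{subequations}
is a realization in predictor form with memory $0$, preview $w$ and dimension $\codim\Uc+\sum_{j<w}d_j$.
\end{lemma}
\begin{proof}
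Drive \eqref{eq:xi}--\eqref{eq:s} by the signal $v$ of a trajectory of \eqref{eq:direct}. It is shown by induction on $k$ that
\begin{equation}\label{eq:induction}
\xi_k=(I-\Pi)x_k,\qquad O_j(p_{k+j})s^j_k=\Hc(p_{k+j})F^j\Pi x_k,\quad j=0,\ldots,w.
\end{equation}
This holds at rest. For $j=w$, both sides always vanish, since $d_w=0$ and $\Uc\subseteq\Nc_w$. If \eqref{eq:induction} holds at time $k$, then $x_{k+1}=F\Pi x_k+\epsilon_k$ with $F\Pi x_k\in\Uc$. Hence $(I-\Pi)x_{k+1}=\xi_{k+1}$ and $\Pi x_{k+1}=F\Pi x_k+\Pi\epsilon_k$. For $j<w$ and $q=p_{k+j+1}$, it follows that
\begin{equation}
O_j(q)s^j_{k+1}=O_{j+1}(q)s^{j+1}_k+\Hc(q)F^j\Pi\epsilon_k=\Hc(q)F^j(F\Pi x_k+\Pi\epsilon_k)=\Hc(q)F^j\Pi x_{k+1}.
\end{equation}
This proves \eqref{eq:induction}, whose case $j=0$ gives \eqref{eq:out}. As \eqref{eq:construction} determines $y$ recursively from $u$, it is a realization.
\end{proof}

Rank arguments will produce a suitable subspace $\Uc$, but not an invariant one. The next lemma shows that invariance can be imposed at no cost.

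\begin{lemma}\label{lem:invariant}
Let $f$ assign a nonnegative integer to each subspace of $\R^{n_x}$. Suppose that $f$ is monotone, that $f(\Nc_0)=0$, and that $f$ is submodular, i.e., $f(\Vc+\Vc')+f(\Vc\cap\Vc')\le f(\Vc)+f(\Vc')$. Then the minimum of
\begin{equation}\label{eq:cost}
c_f(\Uc)=\codim\Uc+\sum_{j=0}^{w-1}f(F^j\Uc)
\end{equation}
over all subspaces $\Uc\subseteq\Nc_w$ is attained by an $F$-invariant subspace.
\end{lemma}
\begin{proof}
The proof compares a minimizer with one larger and one smaller subspace. For $w=0$, the minimizer is $\Nc_0$. For $w\ge1$, let $\Uc$ be a minimizer of the largest dimension, and define
\begin{equation}
\Uc^+=\Uc+F\Uc,\qquad \Uc^-=\{x\in\Uc\mid Fx\in\Uc\}.
\end{equation}
Both lie in $\Nc_w$. The map $x\mapsto Fx+\Uc$ from $\Uc$ onto $\Uc^+/\Uc$ has kernel $\Uc^-$, so $\dim\Uc^++\dim\Uc^-=2\dim\Uc$. Moreover, $F^j\Uc^+=F^j\Uc+F^{j+1}\Uc$ and $F^{j+1}\Uc^-\subseteq F^j\Uc\cap F^{j+1}\Uc$. Therefore,
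\begin{equation}\label{eq:uncross}
f(F^j\Uc^+)+f(F^{j+1}\Uc^-)\le f(F^j\Uc)+f(F^{j+1}\Uc).
\end{equation}
Sum \eqref{eq:uncross} over $j=0,\ldots,w-1$ and add $f(\Uc^-)\le f(\Uc)$. The terms containing $F^w$ vanish because $F^w\Nc_w\subseteq\Nc_0$. Together with the dimension identity, this gives $c_f(\Uc^+)+c_f(\Uc^-)\le2c_f(\Uc)$. Thus $\Uc^+$ is also a minimizer, and $\Uc^+=\Uc$ by the choice of $\Uc$.
\end{proof}

To obtain predictor-affine realizations, define $\Yc(\Vc)=\sum_{q\in\Pee}\Hc(q)\Vc\subseteq\R^{n_y}$ and
\begin{equation}\label{eq:m}
m(w)=\min_{\Uc\subseteq\Nc_w}\Big(\codim\Uc+\sum_{j=0}^{w-1}\dim\Yc(F^j\Uc)\Big).
\end{equation}

\begin{theorem}\label{th:affine}
Every model \eqref{eq:IO} has a predictor-affine realization with preview $w$ and dimension $m(w)\le\nu_w+wn_y$. If \eqref{eq:direct} is structurally reachable, then $m(w)=d^\star(w)$ whenever $n_y=1$, $n_a=n_b-1$, or $w\le\ell$.
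\end{theorem}
\begin{proof}
The function $f=\dim\Yc$ satisfies the assumptions of Lemma \ref{lem:invariant}, because $\Yc(\Vc+\Vc')=\Yc(\Vc)+\Yc(\Vc')$ and $\Yc(\Vc\cap\Vc')\subseteq\Yc(\Vc)\cap\Yc(\Vc')$. Let $\Uc$ be an $F$-invariant minimizer, and let the columns of a constant matrix $O_j$ be a basis of $\Yc(F^j\Uc)$. By invariance, these subspaces decrease with $j$, so \eqref{eq:nested} holds with
\begin{equation}\label{eq:Qaffine}
J_j=O_j^\dag O_{j+1},\qquad Q_j(q)=O_j^\dag\Hc(q)F^j\Pi.
\end{equation}
Then \eqref{eq:construction} is predictor-affine and has dimension $m(w)$. The choice $\Uc=\Nc_w$ in \eqref{eq:m} gives $m(w)\le\nu_w+wn_y$. Under structural reachability, $m(w)\ge d^\star(w)$ by Corollary \ref{cor:memory}. The last claim now follows from Theorem \ref{th:closed}, as both $m$ and $d^\star$ are constant for $w\ge\mu$.
\end{proof}

In these three cases, preview accounts for the entire saving, and a nonlinear predictor form adds nothing. With several outputs, unequal lags and $w>\ell$, it can save further states. The next theorem bounds this saving independently of the lags, the preview and the dimensions $n_u,n_y,n_p$.

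\begin{theorem}\label{th:factor}
Let \eqref{eq:direct} be structurally reachable, let $\Pee$ have nonempty interior, and let $w\ge0$.
\begin{enumerate}[topsep=2pt,noitemsep]
\item If $\Hc$ is affine in $q$, then $m(w)\le2d^\star(w)-\nu_w$.
\item If $\Hc$ is polynomial of total degree at most $\delta$, then there is a realization \eqref{eq:predictor} of dimension at most $(\delta+2)d^\star(w)$ in which $\hat A_k,\hat B_k,\hat C_k$ are polynomials in $p_k,\ldots,p_{k+w}$ of total degree at most $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof uses that each block row of $\Ob_w$ depends on its own scheduling sample only. Let $\bar\pi=(\bar p_0,\ldots,\bar p_{w-1})$ attain the maximum in \eqref{eq:dstar}, write $\Kc=\Kc(\bar\pi)$, and define for $j<w$
\begin{equation}
\Kc^j=\Nc_w\cap\bigcap_{i<w,\ i\ne j}\ker\big(\Hc(\bar p_i)F^i\big)\supseteq\Kc,\qquad r_j=\dim\big(\Hc(\bar p_j)F^j\Kc^j\big).
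\end{equation}
The space $\Ob_w(\bar\pi)\Nc_w$ has dimension $d^\star(w)-\nu_w$. It contains the subspaces $\Ob_w(\bar\pi)\Kc^j$, which have dimensions $r_j$ and are supported on different blocks. Hence
\begin{equation}\label{eq:sumr}
\sum_{j<w}r_j\le d^\star(w)-\nu_w.
\end{equation}
If $\pi$ is obtained from $\bar\pi$ by replacing $\bar p_j$ with $q$, then $\dim\Kc(\pi)=\dim\Kc^j-\dim(\Hc(q)F^j\Kc^j)$. As $\bar\pi$ minimizes $\dim\Kc(\pi)$,
\begin{equation}\label{eq:marginal}
\dim\big(\Hc(q)F^j\Kc^j\big)\le r_j
\end{equation}
for all $q\in\Pee$. A rank bound is the vanishing of minors, which are polynomials in $q$. Since $\Pee$ has nonempty interior, \eqref{eq:marginal} extends to all $q\in\R^{n_p}$.

\emph{Affine case.} This step is the argument of \cite{Flanders1962}, applied to one block at a time. Choose $\chi_1,\ldots,\chi_{r_j}\in\Kc^j$ whose images under $\Hc(\bar p_j)F^j$ are independent. Let $x\in\Kc$, $q\in\Pee$ and $q_t=\bar p_j+t(q-\bar p_j)$. As $\Hc(\bar p_j)F^jx=0$, it holds that $\Hc(q_t)F^jx=t\Hc(q)F^jx$. By \eqref{eq:marginal}, the vectors
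\begin{equation}
\Hc(q_t)F^j\chi_1,\ \ldots,\ \Hc(q_t)F^j\chi_{r_j},\ \Hc(q)F^jx
\end{equation}
are dependent for all $t\neq0$, and by continuity also for $t=0$. Thus $\Yc(F^j\Kc)\subseteq\Hc(\bar p_j)F^j\Kc^j$. Taking $\Uc=\Kc$ in \eqref{eq:m} gives $m(w)\le d^\star(w)+\sum_jr_j$, and \eqref{eq:sumr} proves the first claim.

\emph{Polynomial case.} Define $g(\Vc)=\max_{q\in\Pee}\dim(\Hc(q)\Vc)$, which as above equals the maximum over $\R^{n_p}$. It is attained everywhere outside the zero set of a nonzero polynomial, so any finite family of subspaces has a common maximizer. Evaluating at a common maximizer of $\Vc$, $\Vc'$, $\Vc+\Vc'$ and $\Vc\cap\Vc'$ shows that $g$ is submodular. It is also monotone with $g(\Nc_0)=0$, and $g(F^j\Kc)\le r_j$ by \eqref{eq:marginal}. Lemma \ref{lem:invariant} with $f=(\delta+1)g$, together with \eqref{eq:sumr}, therefore gives an $F$-invariant $\Uc\subseteq\Nc_w$ with
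\begin{equation}\label{eq:polycost}
\codim\Uc+(\delta+1)\sum_{j<w}g_j\le c_f(\Kc)\le(\delta+2)d^\star(w),\qquad g_j=g(F^j\Uc).
\end{equation}

It remains to satisfy \eqref{eq:nested} with $d_j=(\delta+1)g_j$. Let $\bar q$ be a common maximizer for the nested subspaces $\Uc\supseteq F\Uc\supseteq\cdots\supseteq F^w\Uc$. Starting from the smallest one, choose $\chi_1,\ldots,\chi_{g_0}$ such that, for every $j$, the first $g_j$ vectors lie in $F^j\Uc$ and have independent images under $\Hc(\bar q)$. Write $\Hc=\sum_{t=0}^\delta H_t$, with $H_t$ homogeneous of degree $t$ in $q-\bar q$. Let $O_j(q)$ have the columns $H_t(q)\chi_i$ for $0\le t\le\delta$ and $1\le i\le g_j$. The columns of $O_{j+1}$ are among those of $O_j$, which defines the constant matrix $J_j$.

Let $x\in F^j\Uc$. For $q\in\R^{n_p}$ near $\bar q$, the vectors $\Hc(q)\chi_i$ with $i\le g_j$ are independent, and hence form a basis of $\Hc(q)F^j\Uc$. By Cramer's rule, $\Hc(q)x=\sum_{i\le g_j}\beta_i(q)\Hc(q)\chi_i$ with $\beta_i$ analytic near $\bar q$. Truncating the Taylor series at $\bar q$ after degree $\delta$ leaves the left-hand side unchanged and gives
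\begin{equation}
\Hc(q)x=\sum_{i=1}^{g_j}\sum_{t=0}^{\delta}\beta_i^{[\delta-t]}(q)\,H_t(q)\chi_i,
\end{equation}
where $\beta_i^{[\delta-t]}$ is the Taylor polynomial of $\beta_i$ of degree $\delta-t$. This is an identity of polynomials, so it holds for all $q$. Applying it to the columns $x$ of $F^j\Pi$ yields a polynomial $Q_j$ of degree at most $\delta$ that satisfies \eqref{eq:nested}. Lemma \ref{lem:construction} and \eqref{eq:polycost} complete the proof.
\end{proof}

Under the assumptions of Theorem \ref{th:factor}, all singularities of a minimal realization can thus be removed without extra preview, at the price of a bounded factor in dimension. The last result shows that for linear coefficient functions, any improvement on $m(w)$ with finite memory requires irregular SS matrices.

\begin{theorem}\label{th:holder}
Let \eqref{eq:direct} be structurally reachable, let $\Hc$ be linear in $q$, and let $0$ be an interior point of $\Pee$. Then every realization with finite memory and preview $w$ whose matrix functions are locally H\"older continuous with exponent $\alpha\in(1/2,1]$ has dimension at least $m(w)$.
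\end{theorem}
\begin{proof}
The proof extracts a subspace for \eqref{eq:m} from the realization at $\pi=0$. Let $d$ be the dimension. Fix a past scheduling signal along which every $x_0$ is reachable in $N$ steps, and an input that reaches $x_0$ and depends linearly on it. Then $z_0=R(\pi)x_0$ for a matrix $R(\pi)\in\R^{d\times n_x}$ that does not depend on $p_j$ for $j\ge w$. As these values are free in \eqref{eq:factor}, the subspace $\Uc=\ker R(0)$ lies in $\Nc_w$.

Now set $p_j=0$ for $j\ge w$ and stack $L_0,\ldots,L_{w-1}$ into $L(\pi)$. Lemma \ref{lem:factor} gives $\Ob_w(\pi)=L(\pi)R(\pi)$. Both factors are finite sums of products of locally $\alpha$-H\"older functions, and are thus $\alpha$-H\"older near $0$. Since $L(0)R(0)=\Ob_w(0)=0$,
\begin{equation}\label{eq:sylvester}
\codim\Uc+\rank L(0)=\rank R(0)+\rank L(0)\le d.
\end{equation}
Let $P$ be a projection with kernel $\im L(0)$. For $x\in\Uc$, any $\pi\in(\R^{n_p})^w$ and $t\downarrow0$,
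\begin{equation}
t\,P\Ob_w(\pi)x=P\Ob_w(t\pi)x=P\big(L(t\pi)-L(0)\big)\big(R(t\pi)-R(0)\big)x=O(t^{2\alpha}).
\end{equation}
As $2\alpha>1$, it follows that $\Ob_w(\pi)\Uc\subseteq\im L(0)$ for all $\pi$. Choosing $\pi$ with a single nonzero sample $p_j$ shows that $\im L(0)$ contains $\Yc(F^j\Uc)$, placed in block $j$. Hence $\rank L(0)\ge\sum_{j<w}\dim\Yc(F^j\Uc)$, and \eqref{eq:sylvester} gives $d\ge m(w)$.
\end{proof}

If $B_0$ is locally Lipschitz, the realization of Theorem \ref{th:affine} attains this bound. The linearity assumption arises when a realization formula is to hold for a whole linearly parameterized model class, as \eqref{eq:direct} does. Specifically, take any structurally reachable model and regard the coefficient array $(\Hc,B_0)$ itself as the scheduling variable, ranging over the linear span of its values. This preserves reachability and $m(w)$, and Theorem \ref{th:holder} applies. Hence $m(w)$ is the least dimension of a locally Lipschitz formula with finite memory and preview $w$ that is valid on this span. Table \ref{tab:summary} collects the results.

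\begin{table}[t]
\centering
\caption{State dimension with preview $w$ when \eqref{eq:direct} is structurally reachable.}
\label{tab:summary}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Model & Realizations & Least dimension\\ \midrule
any & all, with any memory & $d^\star(w)$\\
$n_y=1$, $n_a=n_b-1$, or $w\le\ell$ & predictor-affine & $d^\star(w)$\\
$\Hc$ affine, $\operatorname{int}\Pee\ne\emptyset$ & predictor-affine & at most $2d^\star(w)$\\
$\Hc$ of degree $\delta$, $\operatorname{int}\Pee\ne\emptyset$ & predictor form of degree at most $\delta$ & at most $(\delta+2)d^\star(w)$\\
$\Hc$ linear, $B_0$ affine, $0\in\operatorname{int}\Pee$ & finite memory, locally H\"older with $\alpha>1/2$ & $m(w)$\\ \bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:affine}
At most $m(w)+n_y$ states suffice to make the matrices in \eqref{eq:SS} themselves affine in the shifted IO coefficients. To see this, replace $\Uc$ in the proof of Theorem \ref{th:affine} by $\Uc\cap\ker E_y^\top$. This subspace is $F$-invariant since $E_y^\top F=0$, and its cost in \eqref{eq:m} is larger by at most $n_y$. Now $\Pi E_y=0$, so by \eqref{eq:Qaffine} the output enters the state equation only through the constant coefficient in \eqref{eq:xi}.
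\end{remark}

\begin{remark}
Let $\mathcal M$ be the span of the maps $\Nc_w\to\R^{wn_y}$ that have $\Hc(q)F^j$ as block row $j$ and zeros elsewhere. Then $m(w)-\nu_w$ is the minimum of $\dim\Nc_w-\dim\Uc+\dim\sum_{M\in\mathcal M}M\Uc$ over $\Uc\subseteq\Nc_w$. By \cite[Theorem 1]{Fortin2004}, this is the noncommutative rank of $\mathcal M$. Given a basis of $\mathcal M$ with rational entries, it can be computed in deterministic polynomial time \cite[Theorem 1.5]{Ivanyos2018}.
\end{remark}

\section{Examples}
\label{sec:examples}
The examples isolate five mechanisms by which states are saved.
\begin{enumerate}[topsep=2pt,noitemsep]
\item Preview alone saves a state, as in Corollary \ref{cor:causal} and Theorem \ref{th:affine}.
\item Memory saves a state when reachability fails, so Corollary \ref{cor:memory} needs its assumption.
\item Irregular matrices save almost half of the states, so the factor $2$ and the exponent $1/2$ are sharp.
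\item Irregular matrices save a state at $w=\ell+1$, so the range $w\le\ell$ in Theorem \ref{th:affine} is sharp.
\item Discontinuous matrices save an unbounded factor when $\Pee$ has empty interior.
\end{enumerate}

\subsection{Mechanism 1}
The first example of \cite{Kon2025} is the SISO model with $n_a=n_b=2$, $\Pee=[1,\infty)$, $A_1(q)=2q$, $A_2(q)=q^2$, $B_0(q)=q$ and $B_1(q)=q^{-1}$. It satisfies \eqref{eq:frozen} at $q=2$, and $A_2,B_1$ are linearly independent. By Corollary \ref{cor:causal}, every causal realization has at least three states. For $w=1$ and $\Uc=\ker F$, construction \eqref{eq:construction} gives
\begin{equation}
z_{k+1}=\begin{bmatrix}-A_1(p_k)&1\\-A_2(p_{k+1})&0\end{bmatrix}z_k+\begin{bmatrix}B_0(p_k)\\B_1(p_{k+1})\end{bmatrix}u_k,\qquad
y_k=\begin{bmatrix}-A_1(p_k)&1\end{bmatrix}z_k+B_0(p_k)u_k.
\end{equation}
The two-state realization in \cite{Kon2025} uses $p_{k+1}$ and divides by $A_2^2+B_1^2$. Thus the preview is unavoidable, whereas the division is not.

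\subsection{Mechanism 2}
Let $\Pee=\R$ and consider the two outputs $y^1_k=p_ku_k$ and $y^2_k=p_ky^1_{k-1}+u_{k-1}$. The subspace $\Nc_0$ is the direction of $y^2_{k-1}$. Modulo $\Nc_0$, the state is $(y^1_{k-1},u_{k-1})=(p_{k-1},1)u_{k-1}$. These vectors span a line if $p_{k-1}$ is fixed and a plane if it is free. Theorem \ref{th:dimension} gives $d(0,0)=2$ and $d(1,0)=1$.

\subsection{Mechanism 3}
This example uses the matrix spaces of \cite{Derksen2016}. Let $\Pee=\R^{n_p}$ with $n_p\ge2r+1$, and consider
\begin{equation}\label{eq:wedge}
y_k=p_k\wedge u_{k-1},\qquad u_k\in{\textstyle\bigwedge^r}\R^{n_p},\quad y_k\in{\textstyle\bigwedge^{r+1}}\R^{n_p}.
\end{equation}
Here $n_a=0$, $F=0$ and $n_x=\binom{n_p}{r}$. Exterior multiplication by a nonzero vector has rank $\binom{n_p-1}{r}$, which is therefore $d^\star(1)$.

\textbf{Regular realizations:} Let $W_i$ be exterior multiplication by the $i$th unit vector. In the standard bases, $\sum_iW_i^\top W_i=(n_p-r)I$ and $\sum_iW_iW_i^\top=(r+1)I$. With $\Pi$ and $\Pi'$ the orthogonal projections onto $\Uc$ and $\Yc(\Uc)$,
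\begin{equation}
(n_p-r)\dim\Uc=\sum_i\|\Pi'W_i\Pi\|_F^2\le\sum_i\|\Pi'W_i\|_F^2=(r+1)\dim\Yc(\Uc).
\end{equation}
Hence $\dim\Yc(\Uc)\ge\dim\Uc$ for all $\Uc$, and $m(1)=n_x$. By Theorem \ref{th:holder}, no predictor-affine or polynomial realization with preview $1$ is smaller. For $n_p=2r+1$, the ratio $m(1)/d^\star(1)=(2r+1)/(r+1)$ tends to $2$ as $r\to\infty$.

\textbf{The exponent $1/2$:} For $n_p=4$ and $r=1$, it holds that $m(1)=4$. Identify $\R^4$ with the quaternions and put $V(q)=\begin{bmatrix}\mathbf iq&\mathbf jq&\mathbf kq\end{bmatrix}\in\R^{4\times3}$, so that $V(q)V(q)^\top=\|q\|^2I-qq^\top$. As $q\wedge q=0$, model \eqref{eq:wedge} has the three-state realization
\begin{equation}
z_{k+1}=\|p_{k+1}\|^{-1/2}V(p_{k+1})^\top u_k,\qquad y_k=\|p_k\|^{-3/2}\,p_k\wedge\big(V(p_k)z_k\big),
\end{equation}
with both matrices set to zero at the origin. They are positively homogeneous of degree $1/2$ and smooth away from the origin, hence H\"older continuous with exponent $1/2$. Theorem \ref{th:holder} therefore fails for $\alpha=1/2$.

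\subsection{Mechanism 4}
For $\ell\ge1$, $u_k,y_k\in\R^3$ and $p_k=(a_k,b_k)\in\Pee=\R\times\R^3$, consider
\begin{equation}
y_k=a_ky_{k-\ell}+u_k+b_k\times u_{k-\ell-1},
\end{equation}
which satisfies \eqref{eq:frozen} at $q=(1,0)$. For $w=\ell+1$, it holds that $\nu_w=0$. The blocks of $\Ob_w(\pi)x_0$ are $a_jy_{j-\ell}+b_j\times u_{j-\ell-1}$ for $j<\ell$, followed by $b_\ell\times u_{-1}$. Hence $d^\star(w)=3\ell+2$.

Let $\Phi$ be the surjection $x_0\mapsto(y_{-\ell},\ldots,y_{-1},u_{-1})$, with blocks $\Phi_0,\ldots,\Phi_\ell$. Every subspace $\Uc$ satisfies $\dim\Yc(F^j\Uc)\ge\dim(\Phi_j\Uc)$. For $j<\ell$, this follows by taking $q=(1,0)$. For $j=\ell$, it is the inequality of Mechanism 3 with $n_p=3$ and $r=1$. The cost in \eqref{eq:m} is thus at least $\codim\Uc+\dim(\Phi\Uc)\ge3\ell+3$. Consequently, $m(w)=3\ell+3>d^\star(w)$, and by Theorem \ref{th:holder} no predictor-affine realization with this preview is minimal.

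\subsection{Mechanism 5}
Let $\Pee$ consist of the matrices $ee^\top$ with $e$ a unit vector in $\R^{n_u}$, and let $y_k=p_ku_{k-1}$. This model is linear in $p_k$ and structurally reachable, and $d^\star(1)=1$. Take a continuous realization of dimension $d$ with finite memory and preview $1$, and fix the past scheduling values. Apply $u_{-1}=e$ as the only nonzero input, with $p_0=ee^\top$. The resulting $z_0\in\R^d$ is an odd continuous function of $e$, and it never vanishes because $y_0=e$. By the Borsuk--Ulam theorem, such a function on the unit sphere of $\R^{n_u}$ exists only if $d\ge n_u$. The assumption on $\Pee$ in Theorem \ref{th:factor} can therefore not be dropped.

\section{Conclusion}
The minimal state dimension of an LPV-IO model has been determined for every window of scheduling values. If the direct realization is structurally reachable and its highest-lag coefficients have linearly independent columns as functions, then no causal realization is smaller. Its states can then be reduced only through preview.

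For structurally reachable models with one output or equal lags, a predictor-affine realization achieves the full reduction. For other structurally reachable models on a scheduling set with nonempty interior, an affine or polynomial model structure can be retained in the predictor form at a cost of at most a factor $2$ or $\delta+2$. The factor $2$ is sharp. Whether the polynomial factor must grow with $\delta$ is left open.

\end{document}
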